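# A superlinearly convergent semismooth Newton-CG based proximal method for degenerate matrix optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For nonpolyhedral problems, the fast convergence of semismooth Newton-CG based proximal point algorithms is known under regularity conditions such as constraint nondegeneracy or an error bound. We show that these conditions can be dropped if the proximal center is held fixed and each subproblem is started from a suitable extrapolation of earlier solutions. The result applies to linear optimization over the intersection of an affine space and a closed convex semialgebraic set, whenever a KKT point exists. It thus covers every feasible spectral norm approximation problem and every semidefinite program with a KKT point. The iterates converge R-quadratically with a bounded number of Newton steps per iteration, so that $O(\log\log(1/\varepsilon))$ Newton steps give accuracy $\varepsilon$. The constant depends on the instance. For a variant in which the projection is smoothed by a barrier, we prove the same bound for reaching KKT residual $\varepsilon$ with a constant that does not depend on the instance. For semidefinite programs with normalized data and a KKT point in the unit ball, it depends on the dimensions alone. All results assume exact arithmetic.

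**Keywords** Spectral norm approximation · Semidefinite programming · Semismooth Newton-CG method · Degeneracy · Extrapolation

**Mathematics Subject Classification** 90C22 · 90C25 · 49M15 · 65B05

## 1 Introduction

Let $A_0,A_1,\dots,A_p$ be real $m\times n$ matrices, and let $\mathcal A$ be the linear operator with adjoint $\mathcal A^*y=\sum_{i=1}^py_iA_i$. The matrix norm approximation (MNA) problem is
$$\min_{y\in\Re^p}\big\{\|A_0-\mathcal A^*y\|_2 \mid By-b\in\mathcal Q\big\},\tag{1}$$
where $\|\cdot\|_2$ is the spectral norm, $B$ and $b$ are given, and $\mathcal Q=\{0\}^{n_1}\times\Re^{n_2}_+$. Chebyshev polynomials of matrices and fastest mixing Markov chains are two well-known instances [8]. The dual of (1) has the form
$$\max\big\{\langle c,z\rangle\mid \mathcal Mz=h,\ z\in\mathcal C\big\},\tag{2}$$
with $z=(Z,w)$, $c=(A_0,b)$, $\mathcal Mz=\mathcal AZ+B^Tw$, $h=0$ and $\mathcal C=\mathcal B\times\mathcal Q^*$. Here $\mathcal B$ is the unit nuclear norm ball and $\mathcal Q^*$ is the dual cone of $\mathcal Q$.

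We study (2) for an arbitrary linear map $\mathcal M$ into $\Re^p$ and an arbitrary nonempty closed convex semialgebraic set $\mathcal C$. Semidefinite programming (SDP) is the case in which $\mathcal C$ is the positive semidefinite cone. The KKT points of (2) are the zeros $x=(y,z)$ of the maximal monotone operator
$$\mathcal T(y,z):=\big(h-\mathcal Mz,\ \mathcal M^*y-c+N_{\mathcal C}(z)\big),\tag{3}$$
and we write $\Omega:=\mathcal T^{-1}(0)$.

Chen, Liu, Sun and Toh [8] solved (1) by a dual proximal point algorithm (PPA) whose subproblems are handled by a semismooth Newton-CG method, following the approach of [27] to SDP. Their rate analysis has two hypotheses. The outer iteration needs the inverse of a monotone operator to be Lipschitz continuous at the origin, and the inner iteration needs constraint nondegeneracy. They also proved that nondegeneracy is equivalent to the definiteness of their generalized Hessians, so it cannot simply be removed from that analysis. In their experiments the proximal parameter is increased by factors of two or three, and an outer iteration takes on average between one and about five Newton steps.

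Much later work has weakened such hypotheses. The outer iteration is fast under a quadratic growth condition [9]. Newton methods for the KKT system converge quadratically under weak second order conditions and constraint qualifications [2,12]. For linear programming [14] and polyhedral projection [10], nondegeneracy is not needed, but polyhedral problems always have an error bound.

Problem (1) can be much more degenerate, as the following analogue of an example of Sturm [25] shows. Let the $i$th row of $X(y)\in\Re^{p\times2p}$ contain $1+y_{i-1}$ and $y_i$ in columns $2i-1$ and $2i$, and zeros elsewhere, where $y_0:=0$. Then
$$\|X(y)\|_2^2=\max_{1\le i\le p}\{(1+y_{i-1})^2+y_i^2\},$$
and the only minimizer is $y=0$. On the curve given by $y_p=t$ and $y_{i-1}=\sqrt{1-y_i^2}-1$ for $i=p,\dots,2$, the objective exceeds its minimum by at most $t^{2^p}$. Thus quadratic growth fails for every $p\ge2$.

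It is therefore natural to ask whether a semismooth Newton based proximal method can converge superlinearly, with all Newton steps counted, when no regularity is assumed. We show that it can. With a fixed center, the solution of the subproblem is a semialgebraic function of the proximal parameter $\lambda$. The region of fast Newton convergence around it then shrinks at most polynomially in $\lambda$. On the grid $\lambda=2^s$, the solutions satisfy a linear recurrence up to an error that is an arbitrarily high power of $1/\lambda$. Fitting this recurrence predicts the solution at $\lambda^2$ well enough to land in the region of fast convergence.

This paper makes three contributions. Firstly, we prove that a box constrained least squares fit extrapolates sums of exponentials stably, without knowledge of their exponents (Proposition 3.2). Secondly, we give a semismooth Newton-CG method that reaches distance $\varepsilon$ from a KKT point of (2) in $O(\log\log(1/\varepsilon))$ Newton steps whenever $\Omega\neq\emptyset$, with a constant depending on the instance (Theorems 4.1 and 4.2). If $\Omega=\emptyset$, the KKT residual tends to its infimum at the same rate. The result extends to monotone Lipschitz semialgebraic equations. Thirdly, we show that a barrier smoothed variant obeys a doubly logarithmic bound uniformly over all normalized instances of a given size with a KKT point in the unit ball (Theorem 5.1). No eigenvalue gap or error bound constant enters this bound, although its dependence on the size is very large. We know of no earlier semismooth Newton method that is proved to converge superlinearly on all feasible MNA problems, or on all SDPs with a KKT point.

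Several ingredients have precedents. Extrapolation along penalty trajectories goes back to Fiacco and McCormick [13]. Puiseux series underlie the end games for singular analytic systems [16]. Fractional reparametrizations of central paths were used for degenerate linear complementarity problems in [24] and studied for SDP in [4]. Our fit is a form of Prony's method, or of minimal polynomial extrapolation [7], and coefficient constraints were used to stabilize vector extrapolation in [3]. Barriers and proximal terms were combined for SDP in [19]. Doubly logarithmic dependence on $\varepsilon$ in fixed dimension is known for elimination methods [21], and data independent bounds for path following are known in linear programming [1]. Theorem 5.1 obtains such a bound for a Newton path following method on SDP.

Section 2 collects facts on semismooth and semialgebraic mappings. Section 3 introduces the proximal framework and the extrapolation. The semismooth Newton-CG method is analyzed in Sect. 4, and the uniform bound is proved in Sect. 5. Section 6 concludes the paper.

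**Notation** The symbol $\|\cdot\|$ denotes a Euclidean norm or the induced operator norm. We write $\Pi_{\mathcal C}$ for the metric projection onto $\mathcal C$, $N_{\mathcal C}$ for the normal cone, and $\partial$ for Clarke's generalized Jacobian. A sequence converges with R-order $\theta>1$ if its $k$th error is $O(2^{-\alpha\theta^k})$ for some $\alpha>0$. The case $\theta=2$ is R-quadratic convergence.

## 2 Preliminaries

We need only the following approximation property of semismooth mappings.

**Definition 2.1** (cf. [8,20]) A locally Lipschitz mapping $F$ is *semismooth* if, for every $\bar v$,
$$\sup_{W\in\partial F(v)}\|F(v)-F(\bar v)-W(v-\bar v)\|=o(\|v-\bar v\|)\quad\text{as }v\to\bar v.$$
It is *strongly semismooth* if the right-hand side can be replaced by $O(\|v-\bar v\|^2)$. No uniformity in $\bar v$ is required.

**Proposition 2.1**

(i) (cf. [15]) Every $W\in\partial\Pi_{\mathcal C}(v)$ is self-adjoint and satisfies $0\preceq W\preceq I$.

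(ii) (cf. [6]) Every locally Lipschitz semialgebraic mapping is semismooth.

(iii) (cf. [8,26]) If $\mathcal C$ is a finite product of polyhedra, nuclear norm balls and positive semidefinite cones, then $\Pi_{\mathcal C}$ is strongly semismooth.

A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a mapping is semialgebraic if its graph is. By the Tarski–Seidenberg theorem, anything defined from semialgebraic sets by a first order formula is semialgebraic [5]. This applies to $\Pi_{\mathcal C}$, $\partial\Pi_{\mathcal C}$, $\mathcal T$ and the suprema used below.

**Proposition 2.2** (cf. [5,11])

(i) If $g$ is a semialgebraic vector valued function on $[1,\infty)$, there are integers $\rho\ge1$ and $i_0$ such that $g(\lambda)=\sum_{i\ge i_0}g_i\lambda^{-i/\rho}$ for all large $\lambda$, with absolute convergence. In particular, a bounded $g$ tends to a limit at the rate $O(\lambda^{-1/\rho})$. A positive scalar $g$ satisfies $g(\lambda)>\lambda^{-N}$ for some $N$ and all large $\lambda$.

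(ii) Let $g(e,t)$ be a real semialgebraic function of a parameter $e$ and a variable $t$ in an interval. There is an integer $D$ such that, for every $e$, some nonzero polynomial $P$ of degree at most $D$ satisfies $P(t,g(e,t))\equiv0$. If $g(e,t)\to0$ as $t\downarrow0$, then $g(e,t)=O(t^{1/D})$ for this $e$.

*Proof* Part (i) is Puiseux's theorem. For (ii), describe the graph of $g$ by the signs of finitely many polynomials. Fix $e$ and let $P$ be the product of those that do not become identically zero. Then $P$ vanishes on the graph of $g(e,\cdot)$, since this graph contains no open subset of the plane. If $g(e,t)\sim g_0t^\alpha$ with $g_0\ne0$ and $\alpha>0$, two distinct monomials of $P$ must have the same order in $t$. Hence $\alpha\ge1/D$. □

## 3 A proximal framework with a fixed center

This section describes the subproblems and the rule that predicts their solutions.

### 3.1 The proximal path

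Fix any center $x^0=(y^0,z^0)$. Let $\mathcal J_\lambda:=(I+\lambda\mathcal T)^{-1}$, which is nonexpansive, and put
$$x(\lambda)=(y(\lambda),z(\lambda)):=\mathcal J_\lambda(x^0).$$
This is one step of Rockafellar's proximal method of multipliers [22]. Compared with the subproblem in [8], it has an additional proximal term in $y$. Define
$$v(y,\lambda):=z^0+\lambda(c-\mathcal M^*y),\qquad G(y,\lambda):=y-y^0+\lambda\big(h-\mathcal M\Pi_{\mathcal C}(v(y,\lambda))\big).\tag{4}$$
The mapping $G(\cdot,\lambda)$ is strongly monotone with modulus one and Lipschitz with constant $1+\lambda^2\|\mathcal M\|^2$. It is the gradient of
$$\varphi_\lambda(y):=\tfrac12\|y-y^0\|^2+\lambda\langle h,y\rangle+\tfrac12\|v(y,\lambda)\|^2-\tfrac12\operatorname{dist}(v(y,\lambda),\mathcal C)^2.$$

The limits in the next proposition are classical, and semialgebraicity supplies the rates.

**Proposition 3.1**

(i) For every $y$, the point $x=(y,\Pi_{\mathcal C}(v(y,\lambda)))$ equals $\mathcal J_\lambda\big(x^0+(G(y,\lambda),0)\big)$. Hence $y(\lambda)$ is the unique zero of $G(\cdot,\lambda)$, and $\|x-x(\lambda)\|\le\|G(y,\lambda)\|$.

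(ii) The vector $\xi(\lambda):=(x^0-x(\lambda))/\lambda\in\mathcal T(x(\lambda))$ satisfies $\xi(\lambda)=\xi^*+O(\lambda^{-\alpha})$ for some $\alpha>0$, where $\|\xi^*\|=\inf\{\|\xi\|\mid\xi\in\operatorname{range}\mathcal T\}$.

(iii) If $\Omega\ne\emptyset$, then $x(\lambda)=\Pi_\Omega(x^0)+O(\lambda^{-\alpha})$ for some $\alpha>0$.

*Proof* Write $z=\Pi_{\mathcal C}(v(y,\lambda))$. Then $v(y,\lambda)-z\in N_{\mathcal C}(z)$, and (4) gives $x^0+(G(y,\lambda),0)-x\in\lambda\mathcal T(x)$. This proves (i).

The other parts use only that $\mathcal T$ is maximal monotone and semialgebraic. For $\bar\xi\in\mathcal T(\bar x)$, monotonicity gives
$$\langle\xi(\lambda)-\bar\xi,\xi(\lambda)\rangle\le\lambda^{-1}\langle\xi(\lambda)-\bar\xi,x^0-\bar x\rangle.\tag{5}$$
Thus $\xi(\lambda)$ is bounded for $\lambda\ge1$. By Proposition 2.2(i), it converges at a polynomial rate to a point $\xi^*$ in the closure of the range of $\mathcal T$. Passing to the limit in (5) yields $\|\xi^*\|\le\|\bar\xi\|$, which proves (ii).

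If $\Omega\neq\emptyset$, take $\bar\xi=0$ in (5) to obtain $\|x(\lambda)-x^0\|\le\operatorname{dist}(x^0,\Omega)$. So $x(\lambda)$ converges at a polynomial rate, and $\xi(\lambda)\to0$. The limit belongs to $\Omega$ because the graph of $\mathcal T$ is closed, and the last inequality identifies it as $\Pi_\Omega(x^0)$. □

### 3.2 A stable extrapolation

Let $\ell\ge1$ and $R\ge1$. Given vectors $u_0,\dots,u_{2\ell-1}$ in a Euclidean space, let $\beta$ be any solution of
$$\min\Big\{\sum_{j=\ell}^{2\ell-1}\|r_j(\beta)\|^2\ \Big|\ |\beta_i|\le R^i,\ 1\le i\le\ell\Big\},\qquad r_j(\beta):=u_j+\sum_{i=1}^\ell\beta_iu_{j-i}.\tag{6}$$
The *$(\ell,R)$-extrapolation* of these vectors is the sequence
$$\hat u_j:=u_j\quad(0\le j<\ell),\qquad \hat u_j:=-\sum_{i=1}^\ell\beta_i\hat u_{j-i}\quad(j\ge\ell).\tag{7}$$

Recovering the exponents of a sum of exponentials can be arbitrarily ill conditioned. The next result shows that this does not affect prediction. It requires no separation of the $\zeta_i$ and no upper or lower bound on the $g_i$.

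**Proposition 3.2** Let $\bar u_j=\sum_{i=1}^\ell g_i\zeta_i^{\,j}$, where the $g_i$ are vectors and the $\zeta_i$ are real numbers with $|\zeta_i|\le R/\ell$. If $\|u_j-\bar u_j\|\le\eta$ for $0\le j<2\ell$, then
$$\|\hat u_j-\bar u_j\|\le20\,(3R)^j\eta\qquad\text{for all }j\ge0.$$

*Proof* For a formal power series $U(t)=\sum_jU_jt^j$ with scalar or vector coefficients, put $|U|:=\sum_j\|U_j\|(3R)^{-j}$. This norm is submultiplicative and does not increase under truncation. Let
$$\beta(t):=1+\sum_{i=1}^\ell\beta_it^i,\qquad\bar\beta(t):=\prod_{i=1}^\ell(1-\zeta_it).$$
Since $|\bar\beta_i|\le\binom\ell i(R/\ell)^i\le R^i$, the coefficients of $\bar\beta$ are feasible for (6). Both $|\beta-1|$ and $|\bar\beta-1|$ are at most $\sum_{i\ge1}3^{-i}=1/2$. Therefore
$$|\beta|,\ |\bar\beta|\le3/2,\qquad|1/\beta|,\ |1/\bar\beta|\le2.$$

The sequence $\bar u_j$ satisfies the recurrence with coefficients $\bar\beta$, so $\|r_j(\bar\beta)\|\le(\ell+1)R^\ell\eta$. Put $r(t):=\sum_{j=\ell}^{2\ell-1}r_j(\beta)t^j$. The optimality of $\beta$ and the Cauchy–Schwarz inequality give
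$$|r|\le(3R)^{-\ell}\,\ell(\ell+1)R^\ell\eta\le\eta.$$
Also, $e(t):=\sum_{j<2\ell}(u_j-\bar u_j)t^j$ satisfies $|e|\le3\eta/2$.

Let $\hat U$ and $\bar U$ be the generating series of $\hat u_j$ and $\bar u_j$. Both $\beta\hat U$ and $\bar\beta\bar U$ are polynomials of degree less than $\ell$. Hence $P:=\beta\bar\beta(\hat U-\bar U)$ is a polynomial of degree less than $2\ell$. By (7), we have $\beta(\bar U+e-\hat U)\equiv r$ modulo $t^{2\ell}$. It follows that $P$ is the truncation of $\beta\bar\beta e-\bar\beta r$, and so
$$|P|\le\tfrac{27}8\eta+\tfrac32\eta\le5\eta.$$
Dividing by $\beta\bar\beta$ gives $|\hat U-\bar U|\le20\eta$, which implies the assertion. □

## 4 A semismooth Newton-CG method with extrapolation

For the equation $G(y,\lambda)=0$ we use the generalized Hessians
$$\mathcal V(y,\lambda):=\{I+\lambda^2\mathcal MW\mathcal M^*\mid W\in\partial\Pi_{\mathcal C}(v(y,\lambda))\}.$$
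A *Newton step* selects any $V\in\mathcal V(y,\lambda)$ and runs the CG method from zero until
$$\|Vd+G(y,\lambda)\|\le\min\big\{\tfrac12\|G(y,\lambda)\|,\ \|G(y,\lambda)\|^2\big\}.\tag{8}$$
It then replaces $y$ by $y+d$.

### 4.1 The region of fast convergence

The analysis uses three properties.

- **(G1)** $G$ is semialgebraic, and $G(\cdot,\lambda)$ is Lipschitz and strongly monotone with modulus one.
- **(G2)** $\mathcal V$ is semialgebraic with nonempty values, and $\|Vd\|\ge\|d\|$ for all $d$ and $V\in\mathcal V(y,\lambda)$.
- **(G3)** For each $\lambda$, $\sup_{V\in\mathcal V(y,\lambda)}\|G(y,\lambda)-V(y-y(\lambda))\|=o(\|y-y(\lambda)\|)$ as $y\to y(\lambda)$.

The first two follow from (4) and Proposition 2.1(i). For the third, put $v=v(y,\lambda)$ and $\bar v=v(y(\lambda),\lambda)$. Then
$$G(y,\lambda)-V(y-y(\lambda))=-\lambda\mathcal M\big[\Pi_{\mathcal C}(v)-\Pi_{\mathcal C}(\bar v)-W(v-\bar v)\big],$$
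and Proposition 2.1(ii) applies. If $\Pi_{\mathcal C}$ is strongly semismooth, the error in (G3) is $O(\|y-y(\lambda)\|^2)$. Note that $G(\cdot,\lambda)$ may be nondifferentiable at $y(\lambda)$ for every $\lambda$.

**Proposition 4.1** There are $\gamma\in(0,1]$, $N\ge1$ and $\bar\lambda\ge2$ with the following property. If $\lambda\ge\bar\lambda$ and $\|y-y(\lambda)\|\le\lambda^{-N}$, then every Newton step $y\mapsto y^+$ satisfies
$$\|G(y,\lambda)\|\le\lambda^N\|y-y(\lambda)\|,\qquad\|y^+-y(\lambda)\|\le\lambda^N\|y-y(\lambda)\|^{1+\gamma}.\tag{9}$$
If $\Pi_{\mathcal C}$ is strongly semismooth, one may take $\gamma=1$.

*Proof* Write $e:=\|y-y(\lambda)\|$. For $\lambda\ge1$ and $t\in(0,1]$, let $\omega(\lambda,t)$ be the supremum of
$$\min\big\{1,\ \|G(y,\lambda)-V(y-y(\lambda))\|/e\big\}$$
over $0<e\le t$ and $V\in\mathcal V(y,\lambda)$. This function is semialgebraic, and it tends to zero as $t\downarrow0$ by (G3). Proposition 2.2(ii) provides one exponent $\gamma\in(0,1]$ such that $\omega(\lambda,t)=O(t^\gamma)$ for every fixed $\lambda$. In the strongly semismooth case, take $\gamma=1$.

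Call $t\in(0,1]$ admissible for $\lambda$ if, whenever $e\le t$ and $V\in\mathcal V(y,\lambda)$,
$$\|G(y,\lambda)\|\le e/t,\qquad\|G(y,\lambda)-V(y-y(\lambda))\|\le e^{1+\gamma}/t.$$
For each $\lambda$, the admissible numbers form a nonempty interval with left endpoint zero. Its right endpoint is a positive semialgebraic function of $\lambda$. By Proposition 2.2(i), there is $N_1\ge1$ such that $\lambda^{-N_1}$ is admissible for all large $\lambda$.

For such $\lambda\ge2$ and $e\le\lambda^{-N_1}$, (G2) and (8) give
$$\|y^+-y(\lambda)\|\le\|Vd+G(y,\lambda)\|+\|G(y,\lambda)-V(y-y(\lambda))\|\le\lambda^{2N_1}e^2+\lambda^{N_1}e^{1+\gamma}.$$
Thus $N=2N_1+1$ has the required property. □

### 4.2 The algorithm

Any single subproblem can be solved to a prescribed positive tolerance by Newton steps with an Armijo line search on $\varphi_\lambda$, as in [8, Algorithm 4.1]. Indeed, the CG iterate satisfies
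$$\langle G(y,\lambda),d\rangle=-\langle d,Vd\rangle\le-\|d\|^2,$$
and (8) implies $\|d\|\ge\|G(y,\lambda)\|/(2+2\lambda^2\|\mathcal M\|^2)$. For fixed $\lambda$, each step therefore reduces $\varphi_\lambda$ by at least a fixed multiple of $\|G(y,\lambda)\|^2$. Since $\varphi_\lambda$ is bounded below, the tolerance is reached in finitely many steps. We use this procedure only to start a new stage of the following algorithm.

**Algorithm 4.1** (A semismooth Newton-CG method with extrapolation)

*Step 0.* Choose $x^0$, $\theta>1$ and positive integers $q_1,q_2,\dots$. Set $K=1$, $s=2$ and $k=0$.

*Step 1.* Set $\ell=K^2$ and replace $s$ by $\max\{s,2\ell\}$. Use the line search procedure to find $u_0,\dots,u_{2\ell-1}$ with
$$\|G(u_j,2^{s+j})\|\le2^{-Ks},\qquad0\le j<2\ell.\tag{10}$$

*Step 2.* Set $\lambda_k=2^s$, $y^k=u_0$ and $x^k=(y^k,\Pi_{\mathcal C}(v(y^k,\lambda_k)))$. Increase $k$ by one.

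*Step 3.* Set $s_+=\lceil\theta s\rceil$, and let $\hat u$ be the $(\ell,K^4)$-extrapolation of $u_0,\dots,u_{2\ell-1}$. For $0\le j<2\ell$, apply $q_K$ Newton steps to $G(\cdot,2^{s_++j})$, starting from $\hat u_{s_+-s+j}$. Call the result $u_j^+$.

*Step 4.* If (10) holds with $(s_+,u^+)$ in place of $(s,u)$, make this replacement and go to Step 2. Otherwise increase $K$ by one and go to Step 1.

The algorithm needs no knowledge of $\gamma$, $N$ or the Puiseux exponents of the path.

### 4.3 Convergence analysis

**Theorem 4.1** Suppose that either

(a) $q_K=K$ for all $K$; or

(b) $\Pi_{\mathcal C}$ is strongly semismooth and $q_K=q$ for all $K$, where $2^q>\theta$.

Then Step 1 is executed only finitely many times. From some iteration on, $K$ is therefore constant, $\lambda_{k+1}\ge\lambda_k^\theta$, and each iteration consists of $2K^2q_K$ Newton steps without line search.

*Proof* Throughout the algorithm, $s\ge2\ell=2K^2$. We show that there is $K_0$ such that the test in Step 4 succeeds whenever $K\ge K_0$, regardless of the value of $s\ge2K^2$.

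By Proposition 2.2(i), $y(\lambda)=\sum_{i\ge i_0}g_i\lambda^{-i/\rho}$ for $\lambda\ge\hat\lambda\ge1$, where $A:=\sum_i\|g_i\|\hat\lambda^{-i/\rho}<\infty$. Let $\bar y(\lambda)$ be the sum of the terms with $i_0\le i<i_0+\ell$. For large $K$ we have
$$2^s\ge\max\{\hat\lambda^2,\bar\lambda\},\qquad2^{-i_0/\rho}\le K^2,\qquad\frac{i_0+K^2}{2\rho}\ge K+\log_2(1+A).$$
It follows that for all $\lambda\ge2^s$,
$$\|y(\lambda)-\bar y(\lambda)\|\le A(\hat\lambda/\lambda)^{(i_0+\ell)/\rho}\le A\,2^{-s(i_0+\ell)/(2\rho)}\le2^{-Ks}.\tag{11}$$

The sequence $\bar u_j:=\bar y(2^{s+j})$ is a sum of $\ell$ exponentials with bases $2^{-i/\rho}\le K^2=K^4/\ell$. By (10), (11) and (G1), Proposition 3.2 applies with $\eta=2\cdot2^{-Ks}$.

Each index $j'=s_+-s+j$ used in Step 3 is at most $(\theta-1)s+2\ell\le\theta s$. Put $\lambda=2^{s+j'}$, and let $e_i$ be the distance to $y(\lambda)$ after $i$ Newton steps. Proposition 3.2 and (11) give
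$$e_0\le41\,(3K^4)^{\theta s}\,2^{-Ks}.$$

Let $\Lambda:=2^{(1+\theta)Ns/\gamma}$, so that $\lambda^N\le\Lambda^\gamma\le\Lambda$. Then
$$\Lambda e_0\le2^{-(K-\tau_K)s},\qquad\tau_K:=6+\theta\log_2(3K^4)+(1+\theta)N/\gamma.$$
Since $\tau_K/K\to0$, we have $\Lambda e_0\le1$ for large $K$. Whenever $\Lambda e_i\le1$, Proposition 4.1 yields $\Lambda e_{i+1}\le(\Lambda e_i)^{1+\gamma}$. By induction and the first inequality in (9),
$$\|G(u_j^+,\lambda)\|\le\Lambda e_{q_K}\le2^{-(1+\gamma)^{q_K}(K-\tau_K)s}.$$
As $s_+/s\le\theta+1/(2K^2)$, the test succeeds if
$$(1+\gamma)^{q_K}(1-\tau_K/K)\ge\theta+1/(2K^2).$$
The left-hand side tends to infinity in case (a), and to $2^q>\theta$ in case (b). So the inequality holds for all large $K$, and $K$ is increased only finitely often. □

**Theorem 4.2** Under the assumptions of Theorem 4.1, the following statements hold for every center $x^0$.

(i) If (2) has a KKT point, then $x^k$ converges to the KKT point $\Pi_\Omega(x^0)$ with R-order $\theta$. The total number of Newton steps needed to reach $\|x^k-\Pi_\Omega(x^0)\|\le\varepsilon$ is $O(\log\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. The constant depends on the instance and on the choices made in the algorithm.

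(ii) Whether or not a KKT point exists, the residuals
$$\xi^k:=\big(x^0-x^k+(G(y^k,\lambda_k),0)\big)/\lambda_k\in\mathcal T(x^k)$$
converge with R-order $\theta$ to a vector of norm $\inf\{\|\xi\|\mid\xi\in\operatorname{range}\mathcal T\}$.

*Proof* By (10) and Proposition 3.1(i), we have $\xi^k\in\mathcal T(x^k)$ and
$$\|x^k-x(\lambda_k)\|\le\lambda_k^{-1},\qquad\|\xi^k-\xi(\lambda_k)\|\le2\lambda_k^{-2}.$$
By the other parts of that proposition, the errors in (i) and (ii) are $O(\lambda_k^{-\alpha})$ for some $\alpha>0$. Theorem 4.1 provides $k_0$ with $\lambda_k\ge2^{\theta^{k-k_0}}$ for $k\ge k_0$. Finitely many Newton steps precede iteration $k_0$, and each later iteration takes a fixed number of them. □

**Corollary 4.1** Consider any feasible MNA problem (1), or any SDP that has a KKT point. With $\theta=2$ and $q_K\equiv2$, Algorithm 4.1 converges R-quadratically to a primal-dual optimal pair. With $\theta\in(1,2)$ and $q_K\equiv1$, it converges with R-order $\theta$ and eventually takes one Newton step per subproblem.

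*Proof* In view of Proposition 2.1(iii), we need only check that a feasible problem (1) has a KKT point. The image of its feasible polyhedron under $y\mapsto A_0-\mathcal A^*y$ is closed, so the minimum is attained. Multipliers exist because the objective is a finite convex function and the constraints are polyhedral. □

**Corollary 4.2** Let $F:\Re^p\to\Re^p$ be monotone, semialgebraic and Lipschitz with constant $L$. Run Algorithm 4.1 with $q_K=K$, $x^k=y^k$ and
$$G(y,\lambda)=y-y^0+\lambda F(y),\qquad\mathcal V(y,\lambda)=I+\lambda\partial F(y).$$
Use any linear solver for (8), and use the iteration $y\leftarrow y-(1+\lambda L)^{-2}G(y,\lambda)$ in Step 1. If $F$ has a zero, then $y^k$ converges with R-order $\theta$ to the zero nearest to $y^0$, with a bounded number of Newton steps per iteration.

*Proof* The iteration in Step 1 is a contraction. Properties (G1)–(G3) follow from monotonicity and Proposition 2.1(ii). Proposition 3.1 holds with $\mathcal T=F$, since $y=\mathcal J_\lambda(y^0+G(y,\lambda))$. The proofs of Proposition 4.1 and Theorems 4.1 and 4.2 use nothing else. □

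### 4.4 Numerical issues

For problem (1), the Newton matrix is
$$I+\lambda^2(\mathcal AW_1\mathcal A^*+B^TW_2B),$$
where $W_1$ and $W_2$ are generalized Jacobians of $\Pi_{\mathcal B}$ and $\Pi_{\mathcal Q^*}$. Up to scaling, this has the form of the regularized matrix in [8]. The implementation by a reduced SVD in [8, Sect. 4.4] therefore applies. The $2\ell$ subproblems in Step 3 are independent. Their starting points require the solution of (6) and $O(\ell+\log s)$ products of $\ell\times\ell$ matrices, obtained by powering the companion matrix of (7).

The tolerance in (10) is a power of $1/\lambda$, so the working precision would have to grow in proportion to $\log\lambda$. The final value of $K$ may also be large. We make no claim about performance in fixed precision.

## 5 A bound that is uniform in the data

Theorem 4.2 does not say when the fast phase begins, and a nearly degenerate instance may change its behavior at a very large value of $\lambda$. We now show that smoothing the projection gives a bound that is insensitive to this effect.

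### 5.1 The smoothed proximal path

In this section, $\mathcal C$ has nonempty interior and a $\nu$-self-concordant barrier $f$ whose gradient is semialgebraic. The main example is $-\log\det$ on the positive semidefinite cone. We assume that
$$\|\mathcal M\|,\ \|c\|,\ \|h\|\le1,\qquad\text{and some }x^*=(y^*,z^*)\in\Omega\text{ has }\|x^*\|\le1.\tag{12}$$
A *constant* will mean a number that depends only on $f$ and $p$. Accuracy is measured by
$$\operatorname{res}(y,z):=\big\|\big(\mathcal Mz-h,\ z-\Pi_{\mathcal C}(z+c-\mathcal M^*y)\big)\big\|.$$

For real $s$ and $\lambda=2^s$, let $\tilde z(s)$ minimize the strongly convex self-concordant function
$$\Phi_s(z):=f(z)+\tfrac12\|z\|^2+\tfrac12\lambda^2\|\mathcal Mz-h\|^2-\lambda\langle c,z\rangle,$$
and put $\tilde y(s):=\lambda(\mathcal M\tilde z(s)-h)$. The optimality condition is
$$\nabla f(\tilde z)+\tilde z=\lambda(c-\mathcal M^*\tilde y).\tag{13}$$
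Thus $\tilde y(s)$ is the zero of (4) when $x^0=0$ and $\Pi_{\mathcal C}$ is replaced by $(I+\nabla f)^{-1}$.

Let $\|\cdot\|_s$ be the norm defined by $\nabla^2\Phi_s(\tilde z(s))$. Let $\delta_s(u)$ be the Newton decrement of $\Phi_s$ at $u$, with $\delta_s(u)=\infty$ outside the interior of $\mathcal C$. Newton steps in this section are exact steps for $\Phi_s$. We use the following standard facts [17,18].

- **(S1)** If $\delta_s(u)\le1/4$, then $\|u-\tilde z(s)\|_s\le2\delta_s(u)$, and the Newton iterate satisfies $\delta_s(u^+)\le2\delta_s(u)^2$.
- **(S2)** If $\|u-\tilde z(s)\|_s\le1/4$, then $\delta_s(u)\le2\|u-\tilde z(s)\|_s$, and the norm defined by $\nabla^2\Phi_s(u)$ is within a factor of two of $\|\cdot\|_s$.
- **(S3)** From an interior point $u$, the damped Newton method reaches $\delta_s\le1/4$ in $O(1+\Phi_s(u)-\min\Phi_s)$ steps.
- **(S4)** For interior $z$ and $z'\in\mathcal C$, one has $\langle\nabla f(z),z'-z\rangle\le\nu$.

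**Proposition 5.1** Let $\kappa:=4(1+\sqrt\nu)$. Under (12), for all real $s,s'$ and all $d$, we have $\|(\tilde y(s),\tilde z(s))\|\le1+\sqrt\nu$ and
$$\|d\|_{s'}\le2^{\kappa|s-s'|}\|d\|_s,\qquad\|\tilde z(s')-\tilde z(s)\|_s\le2^{\kappa|s-s'|}-1.\tag{14}$$

*Proof* Take the inner product of (13) with $\tilde z-z^*$. Using $\mathcal Mz^*=h$, $\langle c-\mathcal M^*y^*,\tilde z-z^*\rangle\le0$ and (S4), we obtain
$$\langle\tilde z,\tilde z-z^*\rangle+\langle\tilde y,\tilde y-y^*\rangle\le\nu.$$
This gives the first bound.

Differentiating $\nabla\Phi_s(\tilde z(s))=0$ and using (13) yields
$$\nabla^2\Phi_s(\tilde z)\,\tilde z'=(\ln2)\big(\nabla f(\tilde z)+\tilde z-\lambda\mathcal M^*\tilde y\big).$$
Since $\langle\nabla f,d\rangle^2\le\nu\langle\nabla^2f\,d,d\rangle$, the Cauchy–Schwarz inequality gives
$$\|\tilde z'(s)\|_s\le(\nu+\|\tilde z\|^2+\|\tilde y\|^2)^{1/2}\le1+2\sqrt\nu.$$
By self-concordance,
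$$\Big|\frac{\mathrm d}{\mathrm ds}\|d\|_s^2\Big|\le|\nabla^3f(\tilde z)[\tilde z',d,d]|+2\lambda^2\|\mathcal Md\|^2\le\kappa\|d\|_s^2.$$
Integration gives $\|d\|_{s'}\le e^{\kappa|s-s'|/2}\|d\|_s$, and hence the first part of (14). Integrating $\|\tilde z'(t)\|_s\le\frac\kappa2e^{\kappa|t-s|/2}$ gives the second. □

In particular, if $\delta_s(u)\le0.01$ and $0\le\sigma\le1/(50\kappa)$, then $\|u-\tilde z(s+\sigma)\|_{s+\sigma}\le0.05$. Two Newton steps then give $\delta_{s+\sigma}\le0.01$. These *short steps* increase $s$ by one at the cost of $O(\kappa)$ Newton steps.

The next proposition shows that, away from a bounded number of values of $s$, the path is close to a short sum of exponentials in its own local norm.

**Proposition 5.2** There are positive integer constants $\rho$, $D_1$ and $C_1$ with the following property. For every instance satisfying (12), there is a set $E\subset\Re$ with $0\in E$ and $|E|\le D_1$ such that, whenever $J\ge D_1$ and $\operatorname{dist}(s,E)\ge8J$,
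$$\tilde z(s+\sigma)=\sum_{i\in\mathbb Z}g_i2^{i\sigma/\rho}\quad(|\sigma|<8J),\qquad\|g_i\|_s\le C_12^{8\kappa J-4|i|J/\rho}\quad(i\ne0),\tag{15}$$
with real vectors $g_i$.

*Proof* The proof is given in the Appendix. □

### 5.2 The algorithm and its complexity

Choose an integer $a$ large enough that
$$a\ge10\kappa+2+\log_2(3\ell),\qquad\text{where }\ell:=2a\rho+1,\tag{16}$$
and put $R:=\ell\,2^a$. Let $J_0\ge\max\{D_1,2\ell,14\}$ be an integer constant, to be fixed in the proof below. The algorithm maintains integers $s$ and $J$ and points $u_0,\dots,u_{2\ell-1}$ such that
$$\delta_{s+j}(u_j)\le2^{-J/2},\qquad0\le j<2\ell.\tag{17}$$
It does not use the set $E$.

**Algorithm 5.1** (A smoothed Newton method with extrapolation)

*Step 0.* Given $\varepsilon\in(0,1)$, set $S=\lceil2\log_2((9+2\sqrt\nu)/\varepsilon)\rceil$, $s=0$ and $J=J_0$. Starting from a fixed interior point of $\mathcal C$, establish (17) by damped Newton steps, short steps and full Newton steps.

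*Step 1.* If $s\ge S$, apply Newton steps to $u_0$ until $\delta_s(u_0)\le2^{-S}$, and return $(2^s(\mathcal Mu_0-h),u_0)$.

*Step 2.* Apply Newton steps until $\delta_{s+j}(u_j)\le2^{-2aJ}$ for all $j$. Compute the $(\ell,R)$-extrapolation $\hat u$ in the norm defined by $\nabla^2\Phi_s(u_0)$.

*Step 3.* Perform the first applicable update, and go to Step 1.

- If $\delta_{s+J+j}(\hat u_{J+j})\le2^{-J}$ for $0\le j<2\ell$, replace $(s,J,u_j)$ by $(s+J,2J,\hat u_{J+j})$.
- If $J>J_0$, replace $J$ by $J/2$.
- Otherwise, increase $s$ by one and shift the points. Compute the new last point by short steps and Newton steps, so that (17) holds.

**Theorem 5.1** Let $f$ be a self-concordant barrier for $\mathcal C$ with semialgebraic gradient. There are constants $J_0$ and $C$, depending only on $f$ and $p$, such that for every instance satisfying (12) and every $\varepsilon\in(0,1)$, Algorithm 5.1 returns a point with $\operatorname{res}\le\varepsilon$ after solving at most
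$$C\log_2\log_2(4/\varepsilon)$$
Newton systems.

*Proof* Write $\Delta(s):=\operatorname{dist}(s,E)$. We first show that the test in the first update of Step 3 succeeds if $\Delta(s)\ge8J$.

Let $\bar u_j:=\sum_{|i|\le a\rho}g_i2^{ij/\rho}$, with $g_i$ as in (15). This is a sum of $\ell$ exponentials with bases at most $2^a=R/\ell$. Since $2J\ge\rho$, we have for $0\le j\le2J$
$$\|\tilde z(s+j)-\bar u_j\|_s\le2C_12^{8\kappa J}\sum_{i>a\rho}2^{-2iJ/\rho}\le2C_12^{(8\kappa-2a)J}.$$
After Step 2, (S1) and (14) give $\|u_j-\tilde z(s+j)\|_s\le2\cdot2^{(8\kappa-2a)J}$ for $j<2\ell\le J$. By (S2), the norm used in the fit is within a factor of two of $\|\cdot\|_s$. Proposition 3.2 therefore yields, for $j<J+2\ell$,
$$\|\hat u_j-\tilde z(s+j)\|_s\le C_2(3R)^J2^{(8\kappa-2a)J},\qquad C_2:=160(C_1+1)(3R)^{2\ell}+2C_1.$$
By (16), $\log_2(3R)\le2a-10\kappa-2$. Together with (14) and $j\le2J$, this gives
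$$\|\hat u_j-\tilde z(s+j)\|_{s+j}\le C_22^{-2J}.$$
Choose $J_0$ so that also $2^{J_0}\ge2C_2$. Then (S2) shows that the test succeeds.

Next we claim that $\Delta(s)\le16J$ throughout. This holds initially because $0\in E$. A successful test increases $\Delta$ by at most $J$ and doubles $J$. A failed test implies $\Delta(s)<8J$, so the claim survives either halving $J$ or increasing $s$ by one.

Consequently, every update that changes $s$ increases it by at least $\max\{1,\Delta(s)/(16J_0)\}$. Fix $e\in E$, one side of $e$, and an integer $i\ge0$. Consider the visited values $s<S$ on that side for which $e$ is a nearest point of $E$ and $2^i\le\Delta(s)<2^{i+1}$. They lie in an interval of length $2^i$, so there are at most $16J_0+1$ of them. Moreover, $\Delta(s)\le s<S$, and at most $2|E|$ integers have $\Delta(s)<1$. Hence $s$ changes at most
$$2D_1\big(1+(16J_0+1)(1+\log_2S)\big)$$
times. The number of halvings of $J$ does not exceed the number of doublings. The algorithm thus makes $O(\log S)$ iterations.

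Each update preserves (17). By (S1), Step 2 then needs at most $\lceil\log_2(8a)\rceil$ Newton steps per point. Step 3 also needs a constant number of Newton systems. For the starting point $u$ of Step 0, strong convexity gives $\Phi_0(u)-\min\Phi_0\le\frac12\|\nabla\Phi_0(u)\|^2$, which is bounded by a constant under (12). So Step 0 has constant cost by (S3). The final refinement takes $O(\log S)$ steps. This proves the bound on the number of Newton systems.

It remains to estimate the residual. At termination, let $\lambda=2^s$ and $\bar z:=\Pi_{\mathcal C}(\tilde z+\nabla f(\tilde z)/\lambda)$. The variational inequality for the projection and (S4) give
$$\|\tilde z-\bar z\|^2\le\langle\nabla f(\tilde z),\bar z-\tilde z\rangle/\lambda\le\nu/\lambda.$$
By (13) and Proposition 5.1, $\operatorname{res}(\tilde y,\tilde z)\le\sqrt{\nu/\lambda}+(1+\sqrt\nu)/\lambda$. Since $\nabla^2\Phi_s\succeq I+\lambda^2\mathcal M^*\mathcal M$, the returned point is within $2^{1-S}$ of $(\tilde y,\tilde z)$. Under (12), the function $\operatorname{res}$ is Lipschitz with constant four. The residual of the returned point is therefore at most $(9+2\sqrt\nu)2^{-S/2}\le\varepsilon$. □

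**Corollary 5.1** Consider an SDP with matrices of order $n$ and $p$ equality constraints, scaled so that $\|\mathcal M\|,\|c\|,\|h\|\le1$. Suppose that a bound $\Theta\ge1$ on the norm of some KKT point is given. Then for $\varepsilon\in(0,1)$, a point with $\operatorname{res}\le\varepsilon$ can be computed with $C(n,p)\log_2\log_2(4\Theta/\varepsilon)$ Newton systems.

*Proof* Since $\mathcal C$ is a cone, dividing $c$, $h$, $y$ and $z$ by $\Theta$ divides the residual by $\Theta$. Apply Theorem 5.1 to the scaled instance with accuracy $\varepsilon/\Theta$. □

**Remark 5.1** The corollary holds in the same way for products of a positive semidefinite cone with $\mathcal Q^*$. It therefore applies to (1), because $Z\in\mathcal B$ if and only if $Z$ is the off-diagonal block of a positive semidefinite matrix of order $m+n$ and trace two.

## 6 Conclusion

We have shown that semismooth Newton-CG steps, combined with extrapolation along a proximal path, converge superlinearly on every semialgebraic convex problem (2) that has a KKT point. Constraint nondegeneracy, strict complementarity, uniqueness, the Slater condition and error bounds are all unnecessary. For spectral norm approximation, feasibility is the only assumption. After barrier smoothing, the doubly logarithmic bound holds uniformly over normalized instances of a given size with a KKT point in the unit ball.

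The constants obtained here are far too large to predict practical running times. We have not proved a uniform bound for the unsmoothed method, and our analysis does not cover a proximal center that is updated at every iteration. Both questions remain open.

## Appendix: Proof of Proposition 5.2

The proof uses a Bernstein type inequality for algebraic functions (cf. [23]), which we derive in the form needed.

The minimizer $\tilde z$ is a semialgebraic function of $(\mathcal M,c,h,\lambda)$. Apply Proposition 2.2(ii), taking as parameters the data and the coefficients of an affine functional. This gives a constant $D$ such that every real affine function of $\tilde z$ satisfies, as a function of $\lambda>0$, a nonzero polynomial equation of degree at most $D$.

For each coordinate of $\tilde z$, choose such an equation $P(\lambda,\psi)=0$ with $P$ square-free. The resultant of $P$ and $\partial P/\partial\psi$ with respect to $\psi$ is a nonzero polynomial in $\lambda$ of degree at most $2D^2$. Away from its complex zeros, the leading coefficient of $P(\lambda,\cdot)$ does not vanish and all roots are simple. Let $E$ consist of $0$ and the numbers $\log_2|\zeta|$, where $\zeta$ ranges over the nonzero zeros of all these resultants. If $d$ is the dimension of $z$, then
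$$|E|\le D_1:=2dD^2+1.$$

Let $J\ge D_1$ and $\operatorname{dist}(s,E)\ge8J$. On the complex strip $|\operatorname{Re}\sigma|<8J$, the roots of $P(2^{s+\sigma},\cdot)$ are at most $D$ pairwise distinct holomorphic functions of $\sigma$. By continuity, the corresponding coordinate of $\tilde z(s+\sigma)$ coincides with one of them for real $\sigma$. Translation by $2\pi\sqrt{-1}/\ln2$ permutes these functions, so $\rho:=D!$ such translations fix each of them.

Hence $\tilde z(s+\sigma)$ extends to a holomorphic function of $t=2^{\sigma/\rho}$ on the annulus $2^{-8J/\rho}<|t|<2^{8J/\rho}$. Its Laurent series is the expansion in (15). The coefficients are real because the function is real for positive $t$.

To bound the coefficients, let $\mu$ be a real linear functional of norm one with respect to $\|\cdot\|_s$, and put
$$\psi(t):=\mu\Big(\sum_ig_it^i-\tilde z(s)\Big).$$
By (14), $|\psi(t)|\le2^{8\kappa J}$ at the positive points of the annulus. By the choice of $D$ and the identity theorem, there are polynomials $P_0,\dots,P_D$ of degree at most $D$, not all zero, such that
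$$\sum_{j=0}^DP_j(2^st^\rho)\,\psi(t)^j=0\tag{18}$$
throughout the annulus.

The nonzero $P_j$ have at most $D(D+1)$ nonzero roots $\zeta$ in total. Since $4J>2D(D+1)$, there is $\sigma\in[4J,8J)$ with $\big|s+\sigma-\log_2|\zeta|\big|\ge1$ for all of them. On the circle $|\lambda|=2^{s+\sigma}$, the modulus of each linear factor of $P_j$ then varies by a factor of at most three. If $M_j$ denotes the maximum of $|P_j|$ on this circle, we obtain $3^{-D}M_j\le|P_j|\le M_j$ there.

Suppose that $|t|=2^{\sigma/\rho}$ and $\psi(t)\ne0$. A term of largest modulus in (18) is matched, within a factor of $D$, by another term. Hence there are $j\ne j'$ with $M_j,M_{j'}>0$ and
$$\big|(j-j')\log|\psi(t)|+\log(M_j/M_{j'})\big|\le\log(D3^D).$$
Thus $\log|\psi(t)|$ lies in a fixed union of at most $(D+1)^2$ compact intervals, each of length at most $2\log(D3^D)$.

The circle $|t|=2^{\sigma/\rho}$ is connected. So either $\psi$ vanishes identically on it, or
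$$\max|\psi|\le C_1\min|\psi|\quad\text{on the circle},\qquad C_1:=(D3^D)^{2(D+1)^2}.$$
Since the circle contains a positive point, in both cases $|\psi|\le C_12^{8\kappa J}$ on it. Cauchy's estimate gives
$$|\mu(g_i)|\le C_12^{8\kappa J-i\sigma/\rho}\le C_12^{8\kappa J-4iJ/\rho},\qquad i>0.$$
The same argument with $\sigma\in(-8J,-4J]$ treats $i<0$. Taking the supremum over $\mu$ proves (15). □
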